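# THOMPSON SAMPLING WITH AN UNMIXED CHAIN: A THRESHOLD FOR DUELING BANDITS

Claude

*Autonomous unpublished manuscript*

Each of $n$ arms has an unknown value, arm $i$ wins a duel with arm $j$ with probability $v_i/(v_i+v_j)$, and a round is a mistake unless the two most valuable arms duel. Peköz, Ross and Zhang proposed Thompson sampling for this problem, with samples taken from one Metropolis chain that is advanced a fixed number of steps after each game. We allow $t^\gamma$ steps in round $t$ and find a threshold at $\gamma=1/2$. Below it, and in particular for the proposed rule, the Bayesian regret in $T$ rounds is $T^{1-o(1)}$, although the prior is correct and every step preserves the exact posterior. Above it, with a negligible change of the prior near zero, the regret is at most $T^{1/2}+T^{3/2-\gamma}$ up to logarithmic factors. This rate is optimal from $\gamma=1$ on, well before the chain mixes within a round. The upper bound follows from a theorem for logistic bandits in which the relaxation time of the chain enters only additively.

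**Keywords:** applied probability, dueling bandits, Markov chain Monte Carlo, Thompson sampling

## 1. INTRODUCTION

Thompson sampling [12] draws a parameter from the posterior distribution and takes the action that is best for the draw. When the posterior has no convenient form, a common substitute is to keep one Markov chain running, advance it a few steps after each observation, and act on its current state. The state then determines which data are collected, and the data determine how the state moves. In this paper, we ask how fast the chain must run for this loop to learn.

Peköz, Ross and Zhang [7] proposed such a rule for the criterion that they call strong regret 1. The values $V_1,\ldots,V_n$ are independent mean 1 exponentials, and the regret $R_T$ is the number of rounds, among the first $T$, in which the duel is not between the two largest values. They suggested that a constant number of Metropolis steps per round, of the order of $n$, is enough, because one game changes the posterior only slightly.

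We give the chain $k_t=\lceil kt^\gamma\rceil$ steps in round $t$, so that their rule is the case $\gamma=0$. For fixed $n\ge5$ and large $T$, we prove

$$
\begin{aligned}
E[R_T]&\ge T\exp\{-(\log\log T)^C\} &&\text{if }\gamma<1/2,\\
E[R_T]&\le(\log T)^C\,\big(T^{1/2}+T^{3/2-\gamma}\big)&&\text{if }\gamma>1/2.
\end{aligned}
$$

Every policy has $E[R_T]\ge c\sqrt T$. The upper bound is for a *guarded* chain, whose prior differs from the exponential one by $O(T^{-2}\log T)$ in total variation. The lower bound holds with or without the guard.

The threshold has a simple explanation. After $t$ games between two comparable arms, a move of either is accepted with probability about $t^{-1/2}$ and has size about $t^{-1/2}$. Their common level therefore needs about $t^{3/2}$ steps to relax. Mixing within a round would take $\gamma=3/2$, whereas $\gamma=1/2$ gives one relaxation each time $t$ doubles. In Section 2, we prove an inequality that controls the feedback between the chain and the data. Section 3 contains the upper bound, for duels and for general logistic bandits. Section 4 contains the lower bound.

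Thompson sampling for duels was analyzed by Wu and Liu [14] with independent beta posteriors, which can be sampled exactly. For independent arms, Sellke and Valiant [11] showed that exact Thompson sampling makes at most twice the optimal expected number of mistakes. The closest work on Markov chain implementations is that of Mazumdar *et al.* [6] and Xu *et al.* [15]. They take enough Langevin steps to bring the chain near its target in every round, as does the recent warm-start analysis of Di Gennaro *et al.* [1] for online logistic regression. In our upper bound, one relaxation may last $T^{1-\epsilon}$ rounds. Phan *et al.* [8] showed that approximate posteriors with a small error can cause linear regret. Our lower bound concerns a standard sampler with the correct stationary law.

Chains of this kind are natural in recommendation and ranking systems, where preferences are correlated and little time is available between decisions. Our results are asymptotic in $T$, and their constants are too large to prescribe a practical budget. We do not determine the exact exponent for $1/2\le\gamma<1$, and we do not treat the strong regret 2 rule used in the experiments of [7].

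## 2. THE SAMPLING RULE: A WORK INEQUALITY

### 2.1. The Rule

We write $\theta_i=\log V_i$ for the true parameter and $x_i=\log v_i$ for a state of the chain. We allow any finite set of actions. Action $e$ has a vector $z_e\in\mathbb R^n$, and under parameter $x$ a game with this action is a success with probability $p_e(x)=1/(1+e^{-z_e\cdot x})$. A duel has $z_e\cdot x=x_i-x_j$. We write $p_x(o)$ for the probability of an outcome $o$.

The *table* $D$ records the numbers of successes and failures of each action. The posterior is $\pi_D\propto e^{-U_D}$, where

$$U_D(x)=\sum_i\phi(x_i)-\sum_{\text{past games}}\log p_x(o),\qquad \phi(x)=e^x-x .$$

The guarded version adds $T^{-2}e^{-x}$ to $\phi$. In both versions, $U_D$ is convex. We call $\mathcal E_D=U_D-\min U_D$ the *energy*.

Let $q(\xi)=\exp(\xi-e^\xi)$ be the density of the logarithm of a mean 1 exponential. Let $a(x)$ be the action chosen at $x$. For strong regret 1, this is the pair with the two largest coordinates.

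*Warm-Started Sampling Rule*

- Draw the initial state from the prior, independently of $\theta$.
- For round $t=1,2,\ldots$
  - Make $k_t$ steps. In a step, choose $i$ uniformly, draw $\xi$ from $q$, and add $\xi$ to $x_i$ with probability $\min\{1,e^{-\Delta U}q(-\xi)/q(\xi)\}$, where $\Delta U$ is the resulting change in $U_D$.
  - Play one game with action $a(x)$ and update $D$.

This is the Metropolis–Hastings rule of [7] in logarithmic coordinates. A move by $\xi$ in a given coordinate has density

$$n^{-1}\min\{q(\xi),\ q(-\xi)e^{-\Delta U}\}.\tag{2.1}$$

Let $P_D$ be the kernel of a step, and let $\mathcal D(g)=\langle g,(I-P_D)g\rangle$ be its Dirichlet form in $L^2(\pi_D)$. We number the *instants* $r=0,1,\ldots$ so that consecutive instants are separated by one step or one game. The state, table and energy at instant $r$ are $X_r$, $D_r$ and $\mathcal E_r$.

Throughout, $T$ is large and $L=\log T$. Constants may depend on $n$, $k$, $\gamma$ and the vectors $z_e$.

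LEMMA 2.1: *(a) A step leaves the state unchanged with probability at least $c_0>0$.*

*(b) For every table of at most $T$ games, $\int e^{\mathcal E_D/2}d\pi_D\le2^n$ and $\max\pi_D\ge T^{-C}$.*

*(c) Given $\theta$, each $X_r$ has Lebesgue density at most $T^C$.*

PROOF: (a) If $\sigma=\partial_iU_D(x)$, then $\Delta U\ge\sigma\xi$. So the acceptance probability is at most $\exp(-\sigma\xi-2\xi+2\sinh\xi)$. This is below $e^{-0.4}$ for $\xi\in[1/2,1]$ if $\sigma\ge1$, and for $\xi\in[-4,-3]$ if $\sigma<1$.

(b) If $z$ is the mode, then $\mathcal E_D((x+z)/2)\le\mathcal E_D(x)/2$, and a change of variables gives the first claim. Half of the mass therefore lies where $\mathcal E_D\le C$. This set is inside a cube of side $CT$, because $\phi(x)\ge|x|$ and $\min U_D\le CT$.

(c) Each coordinate of $X_r$ is its initial value or was proposed at some step. There are at most $T^C$ ways to choose these steps, and each such value has a bounded density given the past. ■

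### 2.2. The Work Inequality

For $r<r'$, define the *work*

$$Z_{r,r'}=\sum\log\frac{p_\theta(o)}{p_X(o)},$$

where the sum is over the games between $r$ and $r'$, and $X$ is the state at the time of the game. In round $t$, let $G=\{x:\mathcal E_D(x)\le L^2t\}$.

A *test* is a fixed division of the steps of each round into consecutive blocks, together with a function $W>-1$ for each block and each table. For a block of $j$ steps, we require

$$\int Wg^2\,d\pi_D\le c_0\,j\,\mathcal D(g)\quad\text{for all $g$ vanishing outside }G.\tag{2.2}$$

The *score* of a block is $\log(1+W)$ evaluated at its final state.

The next lemma combines the idea behind Jarzynski's identity [3] and its feedback version [10] with the spectral method for occupation times [4]. The additional observation is that choosing actions from the state costs only the logarithm of the number of tables.

LEMMA 2.2: *Fix $\theta$ and a test, and let the action depend only on the current state and the round. With probability at least $1-T^{-3}$, the following hold for all $r<r'$ with $\mathcal E_r\le T^2$.*

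*(a) $\mathcal E_{r'}\le2(\mathcal E_r+Z_{r,r'})+CL$.*

*(b) If neither instant is inside a block and the state stays in $G$ during $[r,r']$, then the blocks between them have total score at most $2(\mathcal E_r+Z_{r,r'})+CL$.*

PROOF: Fix $r,r'$, a table $D^0$ and an integer $u$, and let $B=\{D_r=D^0,\ \mathcal E_r\le u\}$. By Lemma 2.1, the law of $X_r$ on $B$ is at most $T^Ce^u\pi_{D^0}$. Let $Q$ be the law under which the outcomes after $r$ are drawn from $p_X$ in place of $p_\theta$. Its density with respect to the true law is $e^{-Z_{r,r'}}$.

For $D\ge D^0$, let $\beta_x(D)$ be the product, over the actions, of the binomial probabilities under $x$ of the successes in $D-D^0$, given the numbers of games. Put $\beta_x(D)=0$ for other tables, and let

$$\mu(dx,D)=\pi_{D^0}(dx)\,\beta_x(D).$$

Each $\mu(\cdot,D)$ is a multiple of $\pi_D$ with mass at most 1, so $\mu$ has total mass at most $T^C$.

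We follow the density $f$, with respect to $\mu$, of the $Q$-law of the state and table on $B$. A step replaces $f(\cdot,D)$ by $P_Df(\cdot,D)$. A game replaces $f$ by $f'$, where

$$f'(x,D)\beta_x(D)=\sum_of(x,D-o)\,\beta_x(D-o)\,p_x(o)$$

and $o$ ranges over the two outcomes of the action chosen at $x$. Pascal's rule gives $\sum_o\beta_x(D-o)p_x(o)\le\beta_x(D)$. Thus a game does not increase $\sup f$ and, by the Cauchy–Schwarz inequality, it does not increase $\|f\|_{L^2(\mu)}$. The bound on $\sup f$ and Lemma 2.1(b) give

$$E_Q[e^{\mathcal E_{r'}/2};B]\le T^Ce^u.\tag{2.3}$$

Now kill the process outside $G$, and multiply $f$ by $\sqrt{1+W}$ at the end of each block. The killed kernel $P_G$ is self-adjoint, and by Lemma 2.1(a) its spectrum is in $[c_0-1,1]$. On this interval, $1-\lambda^{2j}\ge c_0j(1-\lambda)\lambda^{2j}$. Hence $g=P_G^jf$ satisfies

$$\|f\|^2\ge\|g\|^2+c_0j\,\mathcal D(g)\ge\int(1+W)g^2\,d\pi_D .$$

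So the $L^2(\mu)$ norm never increases. By Cauchy–Schwarz, (2.3) also holds for the killed process with the total score in place of $\mathcal E_{r'}$. Return to the true law, apply Markov's inequality, and take a union bound over $r$, $r'$, $D^0$ and $u\le T^2+1$. ■

## 3. MANY STEPS: PROBABILITY MATCHING WITHOUT MIXING

In this section, the chain is guarded. We also draw $\theta$ from the guarded prior, so that $\pi_D$ is the true posterior. The total variation distance between the two priors is at most $nE\min\{1,T^{-2}/V_1\}=O(L/T^2)$, so this changes the expected regret by $o(1)$.

Let $\pi_t$ be the posterior in round $t$, and put

$$\tau=1+\max_{t\le T}\frac{t^{3/2}}{k_t},\qquad\kappa_t=L^7t^{3/2},\qquad\varepsilon=e^{-L^2/3}.$$

Because $\min U_D\le Ct$, the guard ensures that $|x_i|\le CL$ on $G$.

### 3.1. Probability Matching

Let $N_e$ be the number of games played so far with action $e$. Let $h_e(x)=1-\sum_o\sqrt{p_\theta(o)p_x(o)}$ be the squared Hellinger distance for that action.

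LEMMA 3.1: *In round $t$, if $g$ vanishes outside $G$ and $L^3\le u\le L^2t$, then*

$$u\int_{\mathcal E_D>u}g^2\,d\pi_D\le c_0\kappa_t\mathcal D(g)+\varepsilon\|g\|^2 .$$

*In every round, the right side also bounds $\operatorname{Var}_{\pi_D}(g)$.*

LEMMA 3.2: *With probability $1-O(T^{-2})$, in all rounds,*

$$h_e(x)\le\frac{C(\mathcal E_D(x)+L)}{1+N_e}\quad\text{for all $e$ and all }x\in G.\tag{3.1}$$

*Moreover, until the state leaves $G$, we have $Z_{r,r'}\le CL\,(L+\sum h_e(X))$ for all $r<r'$, where the sum is over the games between $r$ and $r'$.*

Lemmas 3.1 and 3.2 are proved in the Appendix.

THEOREM 3.3: *Let $a(\cdot)$ be any measurable rule, and assign a measurable set $B_D$ to every table $D$. Let $J_t$ indicate that the state used in round $t$ lies in the current set $B_D$, and let $p_t=\pi_t(B_D)$. With probability $1-O(T^{-2})$, every interval $I$ of rounds satisfies*

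$$\frac18\sum_{t\in I}p_t-L^{14}\tau\ \le\ \sum_{t\in I}J_t\ \le\ 8\sum_{t\in I}p_t+L^{14}\tau,$$

*and the state used has energy at most $L^4$ in all but $L^{14}\tau$ rounds.*

PROOF: By Lemma 2.1(b), we may assume $\mathcal E_0\le CL$. While the state is in $G$, a game adds at most $CL$ to the work. Lemma 2.2(a) then bounds the energy in round $t$ by $CLt$, so the state never leaves $G$.

Give a game with action $e$ the weight $1/(1+N_e)$. The total weight is $O(L)$. We can therefore split time into $O(L^3)$ *phases* of weight at most $L^{-2}$, separated by single games. For $r<r'$ in one phase, Lemma 3.2 gives

$$Z_{r,r'}\le\frac CL\max_{[r,r']}\mathcal E+CL^2 .$$

Combining this with Lemma 2.2(a), we obtain

$$\max_{[r,r']}\mathcal E\le3\mathcal E_r+CL^2,\qquad Z_{r,r'}\le\mathcal E_r+CL^2.\tag{3.2}$$

Let $\tau'=L^7\tau$, so that $\kappa_t\le k_t\tau'$. For each $u=2^jL^3\le L^2T$, take single steps as blocks and let

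$$W=\frac{u\,1\{\mathcal E_D>u\}-\varepsilon}{\kappa_t},$$

with $W=0$ in rounds where $u>L^2t$. This is a test by Lemma 3.1. A round spent entirely above energy $u$ scores at least $u/(3\tau')$, and all negative scores together are $o(1)$. By Lemma 2.2(b) and (3.2), the energy therefore falls from at most $2u$ to at most $u$ within $O(\tau')$ rounds, unless the phase ends first.

It follows that the energy reaches $L^3$ within the first $O(L\tau')$ rounds of a phase. By (3.2), the energy and the work are $O(L^3)$ for the remainder of that phase.

Now take whole rounds as blocks. Write $B=B_D$ and $p=\pi_D(B)$, and let $\bar g$ be the mean of $g$. Then

$$\tfrac12p\bar g^2-\operatorname{Var}(g)\le\int_Bg^2\,d\pi_D\le2p\bar g^2+2\operatorname{Var}(g).$$

By Lemma 3.1, both of the functions

$$W=\frac{1_B-2p-2\varepsilon}{8\tau'}\qquad\text{and}\qquad W=\frac{p/2-1_B-2\varepsilon}{8\tau'}$$

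define tests. Also, $\log(1+\alpha-\alpha')\ge\alpha/2-2\alpha'$ for $\alpha,\alpha'\in[0,1/2]$. On any interval within the remainder of a phase, Lemma 2.2(b) thus gives the two stated inequalities with error $O(L^3\tau')$. Summing over the phases, and adding their initial rounds, gives a total error of $O(L^6\tau')\le L^{14}\tau$. ■

### 3.2. Regret Bounds

We use the isoperimetric inequality of Lovász and Simonovits [5]. If a convex body of diameter $d$ is partitioned into measurable sets $S_1,S_2,S_3$ and $\pi$ is log-concave, then

$$\min\{\pi(S_1),\pi(S_2)\}\le\frac{d}{\operatorname{dist}(S_1,S_2)}\,\pi(S_3).\tag{3.3}$$

THEOREM 3.4: *For strong regret 1 with $n\ge3$, the guarded rule satisfies*

$$E[R_T]\le L^C\big(T^{1/2}+T^{3/2-\gamma}\big).$$

*Every policy satisfies $E[R_T]\ge c\sqrt T$.*

PROOF: Let $g_1,\ldots,g_{n-1}$ be the spacings between the ordered $\theta_i$, and let $K=\exp(\sum g_i)$. Let $\Delta$ and $\Gamma$ be the smallest and second smallest of the numbers $g_i\wedge1$. Call a pair $e$ *settled* once $N_e\ge L^3K/\Delta^2$.

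The convex set $\mathcal K=\{\mathcal E_D\le L^2\}$ has diameter $O(L)$ and posterior probability at least $1-\varepsilon$. For $e=\{i,j\}$ and $\delta=(x_i-x_j)-(\theta_i-\theta_j)$, we have $h_e(x)\ge c(\delta^2\wedge1)/K$. So (3.1) shows that $|\delta|\le\Delta/4$ on $\mathcal K$ if $e$ is settled.

Call $\mathcal K\cap\{a(x)=e\}$ the *cell* of $e$. If two settled pairs $\{i,j\}$ and $\{i,l\}$ share an arm, then $x_j-x_l$ has a constant sign on $\mathcal K$, and one of their cells is empty. If the settled pairs $\{i,j\}$ and $\{l,m\}$ are disjoint, then on the first cell

$$x_i+x_j-x_l-x_m\ge|x_i-x_j|+|x_l-x_m|\ge\tfrac34\Gamma,$$

while the left side is at most $-\frac34\Gamma$ on the second cell. Thus distinct settled cells are at distance at least $c\Gamma$.

Let $\hat e_t$ be the pair with the greatest posterior probability of being best, and let $\rho_t=\pi_t\{a(x)\ne\hat e_t\}$. Apply (3.3) with $S_1$ any settled cell other than the most probable settled cell, and $S_2$ the union of the remaining settled cells. This gives

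$$\rho_t\le\frac{CL}\Gamma\,\pi_t\{a(x)\text{ is not settled}\}+\varepsilon .$$

Each pair is unsettled during an initial interval, in which it plays at most $L^3K/\Delta^2+1$ games. The lower bound of Theorem 3.3 therefore yields, with probability $1-O(T^{-2})$,

$$\sum_t\rho_t\le L^C\left(\min\Big\{T,\frac K{\Delta^2\Gamma}\Big\}+\frac\tau\Gamma\right).$$

Normalized exponentials are uniform on the simplex, so the spacings have joint density at most $C\exp(-\sum g_i)$. The guard changes this bound by at most a constant factor. Since $\Gamma^{-1}\le\sum_{i\ne j}(g_i\wedge1)^{-1/2}(g_j\wedge1)^{-1/2}$, we have $E[1/\Gamma]\le C$. With $\alpha=1/2-1/L$, we also have

$$E\min\Big\{T,\frac K{\Delta^2\Gamma}\Big\}\le T^{1-\alpha}\sum_{i\ne j}E\big[K^{1/2}(g_i\wedge1)^{-2\alpha}(g_j\wedge1)^{-1/2}\big]\le CL\sqrt T .$$

A mistake in round $t$ means that $\hat e_t$ is not the best pair or is not played. The expected number of rounds of the first kind is $E\sum\rho_t$. By the upper bound of Theorem 3.3, there are at most $8\sum\rho_t+L^{14}\tau$ rounds of the second kind, except with probability $O(T^{-2})$. This proves the upper bound.

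For the lower bound, the second and third largest $\theta_i$ differ by at most $T^{-1/2}$ with probability at least $cT^{-1/2}$. Exchanging them preserves the prior and changes the best pair. It changes the log-odds of a game by at most $2T^{-1/2}$, so the two laws of the history have relative entropy at most $1/2$ and total variation distance at most $1/2$. In each round, the two error probabilities therefore sum to at least $1/2$. ■

The next result follows by combining Theorem 3.3 with the argument that Russo and Van Roy [9] used for exact sampling.

COROLLARY 3.5: *For any finite set of actions, let $a(x)$ maximize $p_e(x)$. The expected number of successes that the guarded rule loses, relative to always playing the best action, is at most $L^C(T^{1/2}+T^{3/2-\gamma})$.*

PROOF: Put $\omega_e=CL^2/\sqrt{1+N_e}$. By (3.1) and Theorem 3.3, in all but $L^{14}\tau$ rounds we have $|p_e(X)-p_e(\theta)|\le\omega_e$ for every $e$. The loss in such a round is at most $\omega_{a(X)}+\omega_{a(\theta)}$.

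The first terms sum to $O(L^2\sqrt T)$. The second term has the same expectation as $\sum_e\omega_e\,\pi_t\{a(x)=e\}$. Over the interval in which $2^j\le1+N_e<2^{j+1}$, Theorem 3.3 bounds $\sum_t\pi_t\{a(x)=e\}$ by $8(2^j+L^{14}\tau)$. Summing over $j$ and $e$ completes the proof. ■

## 4. FEW STEPS: A RATCHET

We return to strong regret 1 and suppose that $\gamma<1/2$. The chain may be guarded or not.

The failure occurs as follows. Arms 1 and 2 duel until neither can move. Arm 3, which is much stronger, then beats arm 1 repeatedly. Because the sampled value of arm 1 cannot fall, that of arm 3 rises far into the tail of the prior. Arm 4 duels with arm 3 and follows it up, and these two freeze in turn. The best arm has never played, so it is still sampled from the prior and cannot reach them.

### 4.1. Freezing and Tracking

Put $b=(\log L)^2$. "With high probability" will mean with probability tending to 1 as $T\to\infty$. Note that $L^Ce^{-cb}\to0$.

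For the first lemma, let arms $i,j$ satisfy $|\theta_i-\theta_j|\le2$ and duel on a fixed schedule. Let $M$ be the current number of their games, and define

$$y=(x_i-x_j)-(\theta_i-\theta_j),\qquad Y_M=\frac{b+\log M}{\sqrt M}+\frac FM,$$

where $F\ge1$. We observe the chain over a period in which $Y_M$ is below a small constant. We stop when one of the following conditions fails:

- $|y|\le1$.
- The number of wins of $i$ over $j$ is within $(b+\log M)\sqrt M$ of its mean.
- Within distance 1 of the state, the part of $U_D$ not due to these $M$ games has derivatives in $x_i$ and $x_j$ of absolute value at most $F$.

LEMMA 4.1: *Let $y_0$ be the initial value of $y$, and let $\Sigma=E[y_0^2]+\sum_{\rm steps}Y_M^3$.*

*(a) For $\delta\le1/4$, the probability that $x_i$ or $x_j$ has been more than $\delta$ from its initial value by the time we stop is at most $CF\Sigma/\delta^2$.*

*(b) If $E[y^2]=O(Y_M^2)$ initially, then $E[y^2;\text{ not stopped}]=O(Y_M^2)$ throughout.*

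For the second lemma, fix $\delta\in(0,1/5]$. Let $f_r$ be convex functions of one or two of the coordinates, and call $e_r=f_r(X_r)-\min f_r$ the *excess*. Let $S=S_r\ge b^{10/\delta}$ be nondecreasing, with increments at most 1. Assume that the following hold whenever $e_r=O(S^{1-\delta})$:

- The state is within $O(b)$ of the minimizer of $f_r$, and the second derivatives of $f_r$ are $O(S)$ within distance 1 of the state.
- A move of these coordinates has $\Delta U\ge\Delta f_r-O(S^{1-4\delta})$. If its length is at most 1, it also has $\Delta U\le\Delta f_r+O(S^{1-4\delta})$.
- The function $f_r$ changes only at games, and a game raises the excess by $O(b)$.

LEMMA 4.2: *If $e_r=O(S^{1-\delta})$ initially, then with high probability this remains true for $L^{O(1)}$ steps.*

LEMMA 4.3: *Suppose that $\partial_jU_D\le-1/2$ for $x_j\le-b$ and $\partial_jU_D\ge1/2$ for $x_j\ge b$. If $|x_j|\le b$ initially, then with high probability $|x_j|\le2b$ for $L^{O(1)}$ steps.*

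Lemmas 4.1–4.3 are proved in the Appendix.

### 4.2. The Lower Bound

THEOREM 4.4: *Let $n\ge5$ and $0\le\gamma<1/2$. With probability at least $\exp\{-(\log\log T)^C\}$, the best arm plays in none of the first $T$ rounds. Consequently,*

$$E[R_T]\ge T\exp\{-(\log\log T)^C\}.$$

PROOF: Choose $A\ge500$ with $A(1/2-\gamma)\ge5$. Ignoring integer parts, put

$$m=b^A,\qquad N=L^{100},\qquad s=N^A,\qquad H=\sqrt{Nb}.$$

With probability at least $cs^{-2}$, the true values satisfy

$$sV_1\in[4,5],\qquad sV_2\in[1,2],\qquad V_3,V_4\in[1,2],\qquad V_5>2 .$$

Fix such values. The best arm is not among the first four.

Consider the process with a *prescribed schedule*: pair $\{1,2\}$ plays $s$ games, then $\{1,3\}$ plays $N$ games, and then $\{3,4\}$ plays all the remaining games. It suffices to show that, with probability at least $\exp(-b^C)$, the prescribed pair has the two largest coordinates at every game. On this event, the process coincides with the actual rule.

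*Steering.* We condition the initial state and at most $b^C$ of the steps, each on an event whose probability given the past is at least $\exp(-b^C)$. The steered law is then at most $\exp(b^C)$ times the original law. So it is enough to succeed with high probability under the steered law. The conditioning is as follows.

- Initially, $x_2\in[\log b,\log b+1]$, and $x_1-x_2$ is within $1/m$ of $\theta_1-\theta_2$.
- Every step of the first $m$ rounds leaves the state unchanged.
- For $j=3,4$, the last step before each of the first $m$ games of arm $j$ moves $x_j$ to within $1/m$ of a target specified below. The target has $1\le v_j\le m$.
- Any other step among the $2b$ steps preceding such a step raises $x_j$ by an amount in $[1,2]$ if $x_j<0$, and otherwise leaves the state unchanged.

We abandon the steering of arm $j$ if $|x_j|>2b$. The required probability bounds follow from Lemma 2.1(a) and (2.1). For an upward move, the ratio of the new value to the old is $O(m)$, and $\Delta U=O(mb)$. For a downward move from $v$, we have $\Delta U\le-v+O(mb)$ and $q(|\xi|)\ge e^{-v}$.

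We apply the lemmas to the unsteered steps, stopping at the first failure of any assertion below. The $b^C$ steered steps do not affect the estimates. With high probability, arm 3 wins all its games against arm 1, and the win counts of both other pairs satisfy the condition of Lemma 4.1 at all times. An arm that has been neither played nor steered keeps its prior law. With high probability, all such arms have $e^{-b}\le v_j\le b/4$ during the first $3s$ rounds, and $v_j\le L^2$ during all $T$ rounds.

*Stage 1: arms 1 and 2 freeze.* Apply Lemma 4.1 from round $m$ to round $s$, with $F=O(b)$. Then $F\Sigma=O(b^4m^{\gamma-1/2})\to0$, so with high probability $x_1$ and $x_2$ move by less than $1/10$. Thus $v_1>v_2\ge b/2$, and these two arms are on top. At round $s$, we have $E[y^2]=O(b^2/s)$.

Apply the lemma again from round $s$ to round $3s$, with $M=s$ and $F=2N$. Now $\Sigma=O(b^3N^{-5})$, so with high probability both coordinates move by less than $1/N$. The bound $E[y^2]=O(b^2/s)$ persists. Let $\bar v\asymp b$ be the value of $v_1$ at round $s$. Replacing $v_1$ by $\bar v$ in the terms for the games of $\{1,3\}$ changes $U_D$ by at most 1 during this period.

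*Stage 2: arm 3 rises.* After $M$ games of $\{1,3\}$, let

$$f(x_3)=\phi(x_3)+M\log(1+\bar v/v_3),\qquad S=\sqrt{Mb}.$$

For $M\ge m$, we have $\min f\asymp S$, and $f=O(S)$ implies $v_3\asymp S$ and $f''=O(S)$. The target for arm 3 is the minimizer at $M=m$. Lemma 4.3 shows that its steering is not abandoned. Lemma 4.2, with $\delta=1/5$, then keeps the excess $O(S^{0.8})$ for $m\le M\le N$. So $v_3\gg b$ at every game, and $\{1,3\}$ is on top.

*Stage 3: arm 4 follows.* From now on, $M$ counts the games of $\{3,4\}$, and $w$ is the number that arm 4 has won. We have $w\ge M/4$ for $M\ge m$. By the *loss* of a pair, we mean its negative log-likelihood minus the infimum of that function. For $M\le N^{1.1}$, apply Lemma 4.2 with $\delta=1/5$, $S=H+M$, and

$$f(x_3,x_4)=\phi(x_3)+\phi(x_4)+N\log(1+\bar v/v_3)+\text{loss of }\{3,4\}.$$

Here $\min f=O(H)$, so an excess of $O(S^{0.8})$ gives $f=O(N^{0.88})$. This implies $cN^{0.12}\le v_3\le N$ and $v_4\le N$, and the second derivatives are $O(M+f)=O(S)$. Lemma 4.3 gives $x_4\ge-2b$, and the minimizer has $x_4\ge-b$. The hypotheses therefore hold, and the excess remains $O(S^{0.8})$. For $M\le H$, it also follows that $v_3\asymp H$.

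We must check that $v_4\gg b$ at every game. For $M\le m$, this holds by steering to the target $v_4=mV_4/(V_3+V_4)$.

For $m\le M\le H^{0.9}$, apply Lemma 4.2 to the function $\phi(x_4)-wx_4$, with $S=M$ and $\delta=1/50$. The initial excess is $O(b^2)$. The omitted term $M\log(1+v_4/v_3)$ is nonnegative, and it is $O(M^2/H)=O(M^{0.92})$ when $v_4=O(M)$. Hence $v_4\asymp M$.

For $M\ge H^{0.9}$, the excess of $f$ is $o(M)$, whereas $\partial_4f\le-M/8$ whenever $v_4\le\min(M,v_3)/16$. Hence $v_4\ge\min(M,v_3)/50$.

*Stage 4: arms 3 and 4 stay on top.* Write $U_D$, up to an additive constant, as the sum of the prior terms, the losses of $\{1,2\}$ and $\{3,4\}$, and $N\log(1+v_1/v_3)$. These terms are nonnegative, and the minimum of their sum is $O(H)$.

When $M=N^{1.1}$, the loss of $\{1,2\}$ is at most $b^3$ with high probability, by Stage 1. So the energy is $O(N^{0.88})$, and the pair $\{3,4\}$ has $|y|=O(N^{-0.11})$. As long as the energy subsequently stays below $N^{0.95}$, we have

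$$v_1=O(N^{-0.05}v_3),\qquad v_2\asymp v_1,\qquad v_4\asymp v_3,\tag{4.1}$$

and Lemma 4.1 applies to $\{3,4\}$ with $F=2N$.

The work of a game has conditional mean and variance $O(y^2)$. By Lemma 4.1(b), the expected sum of $y^2$ over these games is

$$O\Big(\sum_{M=N^{1.1}}^TY_M^2\Big)=O(L^3+N^{0.9}).$$

Markov's and Doob's inequalities show that the accumulated work stays below $N^{0.92}$ with high probability. Lemma 2.2(a) also holds with high probability under the steered law, since $T^{-3}\exp(b^C)\to0$. It follows that the energy never reaches $N^{0.95}$, so (4.1) holds up to round $T$.

While $M\le s$, Stage 1 gives $v_1\ge b/4$, and (4.1) then gives $v_3,v_4\ge cL^5$. For $M\ge s$, apply Lemma 4.1(a) to $\{3,4\}$. Because $\gamma<1/2$,

$$F\Sigma=O\Big(\frac{Nb^2}s+N\sum_{M\ge s}M^\gamma Y_M^3\Big)=O(b^3N^{-4})\to0 .$$

So $v_3,v_4\ge L^4$ up to round $T$. They exceed $v_1$ and $v_2$ by (4.1), and they exceed every unplayed arm. ■

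## APPENDIX

Proof of Lemma 3.1: We use the method of canonical paths [2]. Write $\pi=\pi_D$, $U=U_D$, $\Lambda=L^2t$ and $h=\Lambda^{-1/2}$. Since $\phi''\le2\phi$, the second derivatives of $U$ are $O(\Lambda)$ within distance 1 of $G$.

First, suppose that random points $w,w'$ near $G$ differ by at most $h$ in one coordinate, and that both have laws at most $C\pi$. From the point with the smaller value of $U$, move downhill in that coordinate by a uniform amount in $[0,h]$, reaching $w''$. Then $U(w'')\le\min\{U(w),U(w')\}+C$. By (2.1), the moves from $w$ and from $w'$ to $w''$ have density at least $c$. Hence

$$E(g(w)-g(w'))^2\le Ch^{-1}\mathcal D(g).\tag{A.1}$$

For $x,y\in G$, let $x_\lambda=(1-\lambda)x+\lambda y$, where $0\le\lambda\le\rho\le1/2$. Divide this segment into $J=\lceil C\rho L/h\rceil$ equal pieces. Traverse each piece one coordinate at a time, taking first the coordinates whose first-order contribution to the change in $U$ is negative. Every point $w$ visited then satisfies $U(w)\le U(x_\lambda)+C$ for one of the two endpoints $x_\lambda$ of its piece. For a given piece and a given $y$, the point $w$ is one of $2^n$ affine images of $x$, each with Jacobian at least $2^{-n}$. If all the points visited have laws at most $C\pi$, then (A.1) gives

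$$E(g(x)-g(x_\rho))^2\le CJ^2\sqrt\Lambda\,\mathcal D(g).\tag{A.2}$$

For the variance, take $x,y$ independent with law $\pi$ restricted to $G$, and take $\rho=1/2$. Convexity gives $\pi(w)\ge c\,\pi(x)^{1-\lambda}\pi(y)^\lambda$, so

$$\pi(x)\pi(y)\le C\pi(w)\sqrt{\pi(y)\max\pi}.$$

The square root has integral at most $2^n$ by Lemma 2.1(b), so (A.2) applies. Joining both $x$ and $y$ to their midpoint gives

$$\operatorname{Var}(g)\le CL^2\Lambda^{3/2}\mathcal D(g)+\pi(G^c)\|g\|^2,$$

and $\pi(G^c)\le2^ne^{-L^2/2}$.

For the other inequality, let $y$ be the mode, let $x$ have law $\pi$ restricted to $\{u<\mathcal E_D\le\Lambda\}$, and take $\rho=L^2/u$. Now $\pi(x)\le C\pi(w)$, so (A.2) applies again. Also $U(x_\rho)\le U(x)-L^2$, so the law of $x_\rho$ is at most $2^ne^{-L^2}\pi$. Hence

$$u\int_{\mathcal E_D>u}g^2\,d\pi\le CuJ^2\sqrt\Lambda\,\mathcal D(g)+Cue^{-L^2}\|g\|^2 .$$

Finally, $uJ^2\sqrt\Lambda\le C(u\sqrt\Lambda+L^6\Lambda^{3/2}/u)\le CL^6t^{3/2}$. ■

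Proof of Lemma 3.2: The first part is a standard likelihood ratio argument (compare [13]). By Lemma 2.1(b) for the empty table, we may assume that $\sum\phi(\theta_i)\le CL$. For fixed $x$, the product of $\sqrt{p_x(o)/p_\theta(o)}\,e^{h_e(x)}$ over the games is a supermartingale. Apply the maximal inequality on a grid of mesh $1/T$ in $[-CL,CL]^n$. Each game contributes Lipschitz functions of $x$, so with probability $1-O(T^{-2})$ the whole cube satisfies

$$\sum_eN_eh_e(x)\le\frac12\sum_{\rm games}\log\frac{p_\theta(o)}{p_x(o)}+CL\le\frac12\mathcal E_D(x)+CL .$$

Together with $h_e\le1$, this proves (3.1).

For a game played from $X\in G$, let $\zeta=\log(p_\theta(o)/p_X(o))$ and $\eta=1-e^{-\zeta/2}$. Then $|\zeta|\le CL$, and conditionally on the past, $E[\eta]=h_e(X)$ and $E[\eta^2]=2h_e(X)$. In this range, $\zeta\le2\eta+CL\eta^2$ and $\zeta^2\le CL^2\eta^2$. Hence $E[e^{\zeta/L}]\le e^{Ch_e(X)}$. Markov's inequality and a union bound over $r,r'$ prove the second part. ■

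Proof of Lemma 4.1: Let $\psi(y)$ be the relative entropy of the true outcome law with respect to the law at the current state. It is convex, and $\psi(y)\asymp\min(y^2,|y|)$. Up to a constant, the negative log-likelihood of the pair is $M\psi(y)$ plus a linear term with slope at most $(b+\log M)\sqrt M$. Write $Y=Y_M$. By convexity, a move of $x_i$ or $x_j$ by $\xi$ has

$$\Delta U\ge M(\Delta\psi-Y|\xi|).$$

If $|\xi|\le1$, it also has $\Delta U\le M(\Delta\psi+Y|\xi|)$.

Let $\zeta=|y|+Y$, and take $C_1$ large. Moves with $|\xi|\ge C_1\zeta$ have density at most $\exp\{-cM\min(\xi^2,|\xi|)\}$. They contribute $O(Y^3)$ both to the mean squared displacement and to $E[\Delta\psi]$. The mean squared displacement in a step is therefore $O(\zeta^3)$.

For a shorter move, the product of $\Delta\psi$ and the move density is at most $Y|\xi|+1/M$. These moves contribute at most $O(Y\zeta^2)$ to $E[\Delta\psi]$. If $|y|\ge C_1Y$, the moves that take $y$ to between $0$ and $y/2$ have $\Delta U\le0$, and they contribute at most $-c|y|^3$. Thus

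$$E[\Delta\psi]\le-c|y|^3+CY^3.\tag{A.3}$$

Summing gives $\sum E[\zeta^3]\le C\Sigma$. The maximal inequality bounds the probability that $|y|$ ever exceeds $\delta/2$ by $C\Sigma/\delta^2$.

Adding $\xi$ to $x_i$ and subtracting $\xi$ from $x_j$ change the likelihood of the pair in the same way. For $|\xi|\le1$, the densities (2.1) of these two moves therefore have a ratio of $e^{O(F|\xi|)}$. Their effects on $x_i+x_j$ are opposite, so the drift of this sum is $O(F\zeta^3)$. Markov's inequality for the drift and Doob's inequality for the martingale part now prove (a).

For (b), let $u=E[\psi(y);\text{ not stopped}]$. By (A.3) and Jensen's inequality, a step replaces $u$ by at most $u-cu^{3/2}+CY^3$. If $u\le C_2Y_M^2$ with $C_2$ large, the new value is at most $C_2Y_M^2(1-2Y_M)\le C_2Y_{M+1}^2$. Induction completes the proof. ■

Proof of Lemma 4.2: By (2.1), a step raises the excess by more than $CS^{1-4\delta}$ with probability at most $e^{-b}$. We may assume that this never happens.

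If $e_r\ge S^{1-\delta}$, convexity gives a partial derivative of absolute value at least $cS^{1-\delta}/b$. Let $\eta=c'S^{-\delta}/b$, with $c'$ small. A downhill move in that coordinate, of length between $\eta/2$ and $\eta$, lowers $f_r$ by at least $cS^{1-2\delta}/b^2$. It therefore has $\Delta U\le0$, and such a move occurs with probability at least $c\eta$ per step.

Divide time into windows of $b^3S^\delta$ steps. Within a window, $S$ changes by a factor $1+o(1)$. With high probability, every window contains such a move or an instant with $e_r<S^{1-\delta}$. The total of all increases during a window is

$$O(b^3S^{1-3\delta})=o(S^{1-2\delta}/b^2).$$

So at the end of each window, the excess is below $2S^{1-\delta}$ or below its value at the start of the window. ■

Proof of Lemma 4.3: Let $\Psi=\exp\{(|x_j|-b)_+/4\}$ and $d=(|x_j|-b)_+$. For a length $\xi\le d$, (2.1) shows that the outward move has at most $e^{-\xi/2}$ times the density of the inward move. Together, these two moves contribute nothing positive to $E[\Delta\Psi]$, because

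$$(e^{-\xi/4}-1)+e^{-\xi/2}(e^{\xi/4}-1)\le0 .$$

If $\xi>d>0$, the outward move leads to $\Psi\le e^{\xi/2}$ and has density at most $e^{-\xi/2}(q(\xi)+q(-\xi))$. Every remaining move of length $\xi$ leads to $\Psi\le e^{\xi/4}$, and $\int e^{|\xi|/4}q(\xi)\,d\xi<\infty$. Hence $E[\Delta\Psi]\le C$. By the maximal inequality, $\Psi$ reaches $e^{b/4}$ within $L^{O(1)}$ steps with probability at most $L^{O(1)}e^{-b/4}\to0$. ■
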